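# Test-Time Memory under a Conditioning Budget: Minimax Regret of Deterministic Preconditioned Delta Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

A Delta-rule memory writes along its current key. Recursive least squares (RLS) first multiplies the key by a matrix that may be very ill-conditioned. We determine how much ill-conditioning low regret requires. We consider $T$ rounds of squared loss, scalar values in $[-1,1]$, and keys and comparators in the unit ball of $\mathbb R^d$, $d\ge2$. The memory predicts with the inner product of its state and the key. An arbitrary deterministic causal controller selects its step size, a scalar decay gate, and a preconditioner with condition number at most $\chi$. Up to universal constants, the minimax regret is

$$\min\left\{\sqrt T,\ \left(\frac{dT\chi}{(\chi-1)^2}\right)^{1/3}+d\log\left(2+\frac T{d^2}\right)\right\}.$$

In fixed dimension, the rate is $\sqrt T$ for $\chi=1$ and $T^{1/3}$ for every fixed $\chi>1$. Logarithmic regret is attainable exactly when $\chi=\Omega(T/\log^3T)$. The optimal controller uses the observed values and $O(d^2)$ auxiliary storage. We also construct one planar stream on which every ungated scalar schedule, even one chosen in hindsight, has regret at least $\sqrt T-O(\log T)$.

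## 1 Introduction

Recurrent test-time memories fit a linear map to the key-value (KV) pairs of a sequence. Anonymous (2026) compared their update rules in an online prediction game. That work showed that a constant-step Delta rule can incur regret of order $\sqrt T$, while the Vovk–Azoury–Warmuth (VAW) forecaster has logarithmic regret. It explicitly left adaptive schedules outside this separation.

Many useful updates lie between these endpoints. They adapt the step size, decay the state, or precondition the write. A preconditioner is often kept within a fixed range for stability, whereas the condition number used by RLS can grow linearly with the horizon. This leads to our question: *how close can a Delta rule come to optimal regret when its preconditioner has a bounded condition number?*

We answer it up to universal constants, jointly in the horizon, dimension, and condition number. The answer covers deterministic controllers with scalar gates and a plain linear readout, in the game with bounded scalar values and unit-ball keys and comparators. The lower bound allows the controller to retain the whole history and perform unlimited computation.

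The relevant quantity is the angle between a write and its key. When this angle is limited, learning a weakly observed direction also displaces the state in a strongly observed one. The next key can turn that displacement into loss. The memory therefore pays for movement, although the game has no movement penalty. A matching algorithm shows that this cost accounts for the entire gap.

Two further constructions concern more restricted updates. Without gates, adaptive scalar steps improve on the worst-case regret of the best constant step by at most $O(\log T)$. With a diagonal preconditioner of fixed condition number, deterministic controllers remain at order $\sqrt T$, even with channel-wise gates.

## 2 Related Work

**Delta-rule memories and preconditioning.** DeltaNet (Schlag et al., 2021) has been extended with scalar gates (Yang et al., 2025), channel-wise gates (Kimi Team, 2025), and diagonal preconditioners (Tumma et al., 2026; Zhou et al., 2026). The OSDN experiments of Zhou et al. keep the diagonal in $[0.5,2]$. Their guarantees concern residual contraction, which differs from prediction regret. Our starting point is Proposition 1 of Anonymous (2026), which gives expected regret at least $\sqrt T/64$ for every constant step in $[0,1]$.

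**Online regression guarantees.** Logarithmic regret is classical for VAW (Vovk, 2001; Azoury and Warmuth, 2001) and Online Newton Step (Hazan et al., 2007). The logarithmic lower bound for unrestricted forecasters is also known. We include a version for our normalization, using the van Trees method as in Gaillard et al. (2019). Our constant-step analysis follows Cesa-Bianchi et al. (1996). Streeter and McMahan (2010) separate nonincreasing global rates from per-coordinate rates, using piecewise linear losses in growing dimension. Our hindsight example reverses the time order of the orthogonal-increment idea used by Abernethy et al. (2008) for linear losses.

**Regret and movement.** The closest technical work is Simchowitz (2020). It proves an $\Omega(T^{1/3})$ bound on regret plus an explicit movement penalty for exp-concave losses, building on Altschuler and Talwar (2018). It also shows that Online Newton Step attains this tradeoff up to logarithmic and dimension factors. We borrow the use of random-sign blocks from this line of work. Our upper bound uses the deferred projections and step-length estimate of LightONS (Wang et al., 2025). Our contribution is the two-sided connection between a conditioning constraint and movement, which yields a sharp rate for ordinary regret.

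## 3 Associative Prediction with Restricted Writes

**The game.** The state is $w_t\in\mathbb R^d$, with $w_1=0$. On round $t$, the memory receives a key with $\|k_t\|\le1$, predicts $w_t^\top k_t$, and observes $v_t\in[-1,1]$. Unmarked norms are Euclidean. We write

$$e_t=w_t^\top k_t-v_t,\qquad \ell_t(w)=\tfrac12(w^\top k_t-v_t)^2,\qquad \mathrm{Reg}_T=\sum_{t=1}^T\ell_t(w_t)-\min_{\|u\|\le1}\sum_{t=1}^T\ell_t(u).$$

**Memory updates.** For $\chi\ge1$, a *$\chi$-conditioned memory* follows

$$w_{t+1}=\alpha_tw_t+c_tP_tk_t,\qquad \alpha_t\in[0,1],\quad c_t\in\mathbb R,\quad I\preceq P_t\preceq\chi I. \tag{1}$$

The matrix $P_t$ is symmetric, and its overall scale is absorbed into $c_t$. A *controller* chooses $(\alpha_t,c_t,P_t)$ as any deterministic function of $T$ and the pairs observed through round $t$. Let $\mathfrak R_T(d,\chi)$ be the infimum, over controllers, of worst-case regret.

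The choice $c_t=-\eta_te_t$ with $\eta_t\ge0$ gives a gated, preconditioned gradient step. Allowing any real $c_t$ also covers additive writes and residuals evaluated after decay. Exact RLS with ridge parameter $\lambda$ satisfies Eq. 1 with $\chi=1+T/\lambda$.

**The write angle.** The largest possible angle between $k_t$ and $P_tk_t$ is the number $\varphi\in[0,\pi/2)$ given by

$$\cos\varphi=\frac{2\sqrt\chi}{\chi+1},\qquad \tau:=\cot\varphi=\frac{2\sqrt\chi}{\chi-1}. \tag{2}$$

Every smaller angle is also available (Appendix B). Fractions with denominator zero are interpreted as $+\infty$.

## 4 How ill-conditioned must the preconditioner be?

### 4.1 The minimax rate

**Theorem 1 (Regret under a conditioning budget).** *In the game of Section 3, for all $T\ge1$, $d\ge2$, and $\chi\ge1$,*

$$\mathfrak R_T(d,\chi)=\Theta\left(\min\left\{\sqrt T,\ \left(\frac{dT\chi}{(\chi-1)^2}\right)^{1/3}+d\log\left(2+\frac T{d^2}\right)\right\}\right), \tag{3}$$

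*with universal constants. The lower bound holds with unit-norm keys. The upper bound is attained with $c_t=-\eta_te_t$ and $\eta_t\ge0$.* Appendices C and D prove the two directions.

**Interpretation.** Fix the dimension. At $\chi=1$, no controller of steps and gates improves the order $\sqrt T$. Any fixed $\chi>1$, however close to one, lowers the exponent to $1/3$. Increasing that fixed value then changes only the coefficient.

**Why it holds.** We outline the argument. Split the state into a strong coordinate $x$ and weak coordinates $y$. Set every value to one, and give the strong coordinate of the key the sign opposite to $x$. The loss then increases linearly with $|x|$. The angle constraint makes a change $\Delta y$ require a change in $x$ of order at least $\tau\|\Delta y\|$. We place a faint signal in the weak coordinates, in blocks too short to repay this cost. A comparator chosen in hindsight still profits from the imbalance between blocks.

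For the upper bound, the controller maintains a Newton iterate and steers the memory toward it. With regularization $\lambda$, the Newton steps have total length $O(\sqrt{dT/\lambda})$. Steering costs $O(\tau)$ per unit length. Balancing $\lambda$ against $\tau\sqrt{dT/\lambda}$ gives the cube root.

### 4.2 The conditioning needed for a target regret

**Corollary 1 (Required conditioning).** *There are universal constants $c,C>0$ with the following property. In the setting of Theorem 1, suppose $Cd\log(2+T/d^2)\le r\le c\sqrt T$. Then*

$$\frac{(\chi-1)^2}{\chi}\ge\frac{CdT}{r^3}\ \Longrightarrow\ \mathfrak R_T(d,\chi)\le r,\qquad \frac{(\chi-1)^2}{\chi}\le\frac{cdT}{r^3}\ \Longrightarrow\ \mathfrak R_T(d,\chi)>r.$$

This follows by substitution into Eq. 3.

**Interpretation.** For fixed $d$, regret $O(\log T)$ is attainable if and only if $\chi=\Omega(T/\log^3T)$. The nearly linear growth permitted by RLS is therefore necessary for every logarithmic-regret update of the form in Eq. 1. At the other end, regret $o(\sqrt T)$ is attainable if and only if $(\chi-1)T^{1/4}\to\infty$.

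## 5 Can step sizes or channel scaling replace a full preconditioner?

### 5.1 One stream defeats every ungated scalar schedule

The hard stream in Theorem 1 depends on the controller. Without gates or preconditioning, a single stream suffices and gives the exact leading constant.

**Proposition 1 (Steps chosen in hindsight).** *For every $T\ge1$, there is a stream of unit keys in $\mathbb R^2$, with all values equal to one, such that every real sequence $c_1,\ldots,c_T$ in the recurrence $w_1=0$, $w_{t+1}=w_t+c_tk_t$ gives*

$$\mathrm{Reg}_T\ge\sqrt{T-1}-\tfrac12(1+\log T).$$

*In any dimension, Delta with the constant step $\eta=1/(1+\sqrt T)$ has $\mathrm{Reg}_T\le\sqrt T+\tfrac12$ on every stream in our game.* The proofs are in Appendices E.1 and D.1.

**Why it holds.** Each key is orthogonal to the sum of all later keys. A write along that key contributes zero to the sum of later predictions, whatever its size. The keys nevertheless accumulate a bias that a fixed comparator can use.

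### 5.2 Bounded channel scaling keeps the square-root rate

**Proposition 2 (Bounded diagonal preconditioners).** *Let $d\ge2$. Suppose a deterministic causal controller uses $w_1=0$ and $w_{t+1}=\Gamma_tw_t+c_tP_tk_t$. Assume that $\Gamma_t$ is diagonal with entries in $[-1,1]$ and that $P_t$ is diagonal with entries in $[1,\chi]$. Then some stream with unit keys and values equal to one gives*

$$\mathrm{Reg}_T\ge\sqrt{\frac T{3\chi}}-\frac14.$$

The proof is in Appendix E.2.

**Interpretation.** The OSDN range $[0.5,2]$ corresponds to $\chi=4$. No deterministic causal rule for selecting a diagonal in this range improves the order $\sqrt T$. In fixed dimension, full matrices with the same spectral range attain $T^{1/3}$.

## 6 Discussion and Limitations

The lower bounds remain valid when the comparator set is enlarged. They therefore apply to the rank-$\kappa$, radius-$\sqrt\kappa$ game of Anonymous (2026), with $d=\kappa\ge2$. We claim matching dimension dependence only for the unit ball. The lower bounds also extend to vector values, by placing the stream in one output coordinate.

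The readout is part of our model. VAW rescales its prediction after seeing the key, so it lies outside Eq. 1. Momentum and writes that replay earlier keys are also outside the model. We do not analyze randomized controllers on streams fixed in advance, and our worst-case bounds do not predict performance on language data.

The controller attaining Eq. 3 stores a $d\times d$ matrix, and its preconditioner depends on the values. It establishes the limit of well-conditioned writes but offers no computational saving over RLS. We leave open the optimal rate when preconditioners depend only on keys.

## 7 Conclusion

For deterministic gated Delta rules in the unit-ball prediction game, a bound on the condition number acts as a price on movement. This determines the minimax regret up to constants. In fixed dimension, any fixed nontrivial amount of full-matrix preconditioning gives the rate $T^{1/3}$, while logarithmic regret requires a condition number nearly linear in the horizon.

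## A Classification of Restricted Memories

The table gives minimax rates for deterministic controllers in fixed dimension $d\ge2$.

| Preconditioner | Gate | Minimax regret | Result |
|---|---|---|---|
| Scalar, even in hindsight | None | $\sqrt T\pm O(\log T)$ | Proposition 1 |
| Diagonal, fixed $\chi\ge1$ | Channel-wise | $\Theta(\sqrt T)$ | Propositions 1 and 2 |
| Full, fixed $\chi>1$ | Scalar | $\Theta(T^{1/3})$ | Theorem 1 |
| Full, any $\chi\ge2$ | Scalar | $\Theta((T/\chi)^{1/3}+\log T)$ | Theorem 1 |

## B The Geometry of a Preconditioned Write

Throughout the appendices, $\operatorname{sgn}(0)=1$ and $x_+=\max\{x,0\}$. For $a\ne0$, define the closed convex cone

$$\mathcal C(a)=\{p:\ p^\top a\ge\cos\varphi\,\|p\|\|a\|\},$$

and put $\mathcal C(0)=\{0\}$. The first lemma is the classical Kantorovich angle bound and its converse.

**Lemma 1 (Available writes).** *For every $a$, we have $\{\eta Pa:\eta\ge0,\ I\preceq P\preceq\chi I\}=\mathcal C(a)$.*

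*Proof.* Assume $a\ne0$. Since $(P-I)(\chi I-P)\succeq0$,

$$(\chi+1)a^\top Pa\ge\|Pa\|^2+\chi\|a\|^2\ge2\sqrt\chi\,\|Pa\|\|a\|.$$

This proves one inclusion.

Conversely, nonnegative multiples of $a$ are obtained with $P=I$. Let $p$ make an angle $\vartheta\in(0,\varphi]$ with $a$. Choose $\chi'\in(1,\chi]$ such that $\cos\vartheta=2\sqrt{\chi'}/(\chi'+1)$. The vectors $(\sqrt{\chi'},1)$ and $(\sqrt{\chi'},\chi')$ make exactly this angle. Hence, in a suitable orthonormal basis of $\operatorname{span}\{a,p\}$, they are positive multiples of $a$ and $p$. Take $P=\operatorname{diag}(1,\chi')$ on this plane and the identity on its orthogonal complement. □

For $\chi>1$, set

$$K=\frac{1+\cos\varphi}{\sin\varphi}=\tau+\sqrt{1+\tau^2}.\qquad\text{Then}\quad K\le1+2\tau,\quad K\cos\varphi\le2\tau. \tag{B.1}$$

**Lemma 2 (Distance to the cone).** *Let $\chi>1$, $\|a\|=1$, and $a^\top m\ge0$. For every vector $D$,*

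$$\operatorname{dist}(D+m,\mathcal C(a))\le\|D\|-\frac{(a^\top D)_+}{K}+\cos\varphi\,\|m\|.$$

*Proof.* Consider a nonzero $p$ at angle $\vartheta\le\pi/2$ from $a$. Put $\omega=(\vartheta-\varphi)_+\le\pi/2-\varphi$. The cone contains a ray at angle $\omega$ from $p$, so

$$\operatorname{dist}(p,\mathcal C(a))\le\|p\|\sin\omega\le\|p\|\cos\varphi.$$

Moreover,

$$\cos\vartheta\le\cos\omega=(1-\sin\omega)\frac{1+\sin\omega}{\cos\omega}\le K(1-\sin\omega).$$

Thus $\operatorname{dist}(p,\mathcal C(a))\le\|p\|-(a^\top p)_+/K$. This last bound also holds when $a^\top p\le0$, because the cone contains zero.

A convex cone is closed under addition, so distance to it is subadditive. Apply the first distance bound to $m$ and the second to $D$. □

## C Theorem 1: The Lower Bound

### C.1 The cost of restricted writes

**Lemma 3.** *Let $1\le n\le d-1$ be an integer. Suppose $0<\theta\le\tau$ and $n^2/T\le\theta^2\le\sqrt T/n$. Every $\chi$-conditioned memory has a stream with unit keys and values equal to one on which*

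$$\mathrm{Reg}_T\ge\tfrac1{64}(nT\theta^2)^{1/3}.$$

*Proof.* Define

$$\psi=(\theta^2T/n^2)^{1/3},\qquad b=\lfloor\psi\rfloor,\qquad M=\lfloor T/(nb)\rfloor,\qquad \varepsilon=\frac\theta{8b}.$$

The assumptions give $\max\{1,\theta^2\}\le\psi\le\sqrt T/n$. Therefore

$$\frac\psi2\le b\le\psi,\qquad nM\ge\frac T{2\psi},\qquad \frac\varepsilon\theta\le\frac18,\qquad \varepsilon\theta\le\frac14,\qquad \varepsilon^2\le\frac1{32}. \tag{C.1}$$

**The stream.** Divide the first $nMb$ rounds into blocks of length $b$, indexed in a fixed order by $(i,j)\in[n]\times[M]$. Draw independent uniform signs $\sigma_{ij}$. During block $(i,j)$, set $s_t=\sigma_{ij}\mathbf e_i$, where $\mathbf e_i$ is the $i$th basis vector of $\mathbb R^n$. Set $s_t=0$ on the remaining rounds.

Let $x_t$ be the first coordinate of $w_t$, and let $y_t$ contain the next $n$ coordinates. Play

$$k_t=(-a_t\operatorname{sgn}(x_t),\ \varepsilon s_t,\ 0,\ldots,0),\qquad a_t=\sqrt{1-\varepsilon^2\|s_t\|^2},\qquad v_t=1.$$

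These keys have unit norm, and $a_t\ge0.98$. Since the controller is deterministic, each choice of signs determines one stream. Write $X=\sum_{t\le T}|x_t|$.

**Weak-coordinate movement is bounded by $X$.** Decompose the write as $\Delta_t=c_tP_tk_t=\beta k_t+q$, with $q\perp k_t$. Lemma 1 gives

$$\|q\|\le|\beta|\tan\varphi\le|\beta|/\theta.$$

Use superscripts for the $x$ and $y$ components. Orthogonality and Eq. C.1 imply $|q^x|\le\varepsilon\|q\|/a_t\le0.13|\beta|$. It follows that

$$|\Delta_t^x|\ge0.85|\beta|,\qquad \theta\|\Delta_t^y\|\le(\varepsilon\theta+1)|\beta|\le1.25|\beta|.$$

Since $\Delta_t^x=x_{t+1}-\alpha_tx_t$, we obtain

$$\|\Delta_t^y\|\le\frac3{2\theta}\bigl(|x_t|+|x_{t+1}|\bigr). \tag{C.2}$$

The gate can also move $y_t$. However, $\|y_{t+1}\|\le\alpha_t\|y_t\|+\|\Delta_t^y\|$, so

$$\|y_{t+1}-y_t\|\le(1-\alpha_t)\|y_t\|+\|\Delta_t^y\|\le\|y_t\|-\|y_{t+1}\|+2\|\Delta_t^y\|.$$

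Sum this inequality, and use $y_1=0$ and Eq. C.2:

$$\sum_{t<T}\|y_{t+1}-y_t\|\le\frac{6X}\theta. \tag{C.3}$$

**The memory's loss.** Consider a block starting at round $t_0$. Its sign is independent of $y_{t_0}$, so $\mathbb E[s_t^\top y_{t_0}]=0$ throughout the block. Also,

$$\sum_{t=t_0}^{t_0+b-1}s_t^\top(y_t-y_{t_0})\le b\sum_{t=t_0}^{t_0+b-2}\|y_{t+1}-y_t\|.$$

Summing over blocks and applying Eq. C.3 gives

$$\varepsilon\,\mathbb E\sum_ts_t^\top y_t\le\frac{6\varepsilon b}\theta\,\mathbb EX=\tfrac34\mathbb EX.$$

Since $\ell_t(w_t)\ge\frac12-w_t^\top k_t=\frac12+a_t|x_t|-\varepsilon s_t^\top y_t$, we conclude that

$$\mathbb E\sum_t\ell_t(w_t)\ge T/2. \tag{C.4}$$

**The comparator's loss.** Let $S_i=\sum_j\sigma_{ij}$. Choose the unit vector $u$ whose $i$th weak coordinate is $\operatorname{sgn}(S_i)/\sqrt n$ and whose other coordinates are zero. Since $\mathbb ES_i^2=M$ and $\mathbb ES_i^4\le3M^2$, Hölder's inequality gives $\mathbb E|S_i|\ge\sqrt{M/3}$. Using Eq. C.1 and $\theta^2T=n^2\psi^3$,

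$$\mathbb E\sum_tu^\top k_t\ge\varepsilon b\sqrt{\frac{nM}3}\ge\frac\theta8\sqrt{\frac T{6\psi}}\ge\frac{n\psi}{20},\qquad \frac12\sum_t(u^\top k_t)^2\le\frac{\varepsilon^2T}{2n}\le\frac{n\psi}{32}.$$

The comparator's expected loss is therefore at most $T/2-n\psi/64$. Together with Eq. C.4, this gives $\mathbb E\,\mathrm{Reg}_T\ge n\psi/64$. Some choice of signs attains at least this value, and $n\psi=(nT\theta^2)^{1/3}$. □

### C.2 The estimation cost

We use the van Trees inequality (Gill and Levit, 1995). Suppose a scalar parameter has an absolutely continuous prior density on an interval, vanishing at the endpoints and having Fisher information $J$. Suppose also that a regular observation model has Fisher information at most $I$ per sample. Every estimator from $j$ conditionally independent samples then has Bayes mean squared error at least $1/(jI+J)$.

Let $n=\min\{d,\lfloor\sqrt T\rfloor\}$ and $a=(2n)^{-1/2}$. Draw $u_1,\ldots,u_n$ independently with density $a^{-1}\cos^2(\pi z/(2a))$ on $[-a,a]$, and set the other coordinates to zero. Then $\|u\|\le1$ and $J=\pi^2/a^2=2\pi^2n$.

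Cycle through the first $n$ basis keys. On key $\mathbf e_i$, draw a fresh value in $\{-1,1\}$ with mean $u_i$. Its Fisher information is $1/(1-u_i^2)\le2$. Observations of the other coordinates are independent of $u_i$ and of its samples.

The expected excess loss of a prediction is half its mean squared error as an estimate of $u_i$. Every causal forecaster therefore satisfies

$$\mathbb E\,\mathrm{Reg}_T\ge\frac n4\sum_{j=0}^{\lfloor T/n\rfloor-1}\frac1{j+\pi^2n}\ge\frac n4\log\left(1+\frac T{20n^2}\right)\ge\frac n{160}\log\left(2+\frac T{n^2}\right). \tag{C.5}$$

The last step uses concavity of the logarithm and $T/n^2\ge1$.

### C.3 Combining the bounds

Put

$$\Lambda=(dT\tau^2)^{1/3},\qquad L=d\log(2+T/d^2).$$

By Eq. 2, the rate in Eq. 3 has the same order as $\min\{\sqrt T,\Lambda+L\}$.

If $d>\sqrt T$, Eq. C.5 already gives $\Omega(\sqrt T)$. Otherwise it gives $\Omega(L)$. In that case, take $n=d-1$ and $\theta^2=\min\{\tau^2,\sqrt T/n\}$.

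- If $\theta^2\ge n^2/T$, Lemma 3 gives $\Omega(\min\{\Lambda,\sqrt T\})$.
- If $\theta^2<n^2/T$, then $\theta=\tau$ because $n\le\sqrt T$. Hence $\Lambda\le d\le L$.

In both cases, the larger available bound is $\Omega(\min\{\sqrt T,\Lambda+L\})$. □

## D Theorem 1: The Upper Bound

### D.1 The constant-step guarantee

Use $w_{t+1}=w_t-\eta e_tk_t$ with $0<\eta<1$. Let $u$ be a best comparator and put $r_t=u^\top k_t-v_t$. Comparing $u$ with zero gives $\sum_tr_t^2\le T$. Since $2e_tr_t\le(1-\eta)e_t^2+r_t^2/(1-\eta)$,

$$\|w_{t+1}-u\|^2-\|w_t-u\|^2\le-2\eta e_t(e_t-r_t)+\eta^2e_t^2\le-\eta e_t^2+\frac\eta{1-\eta}r_t^2.$$

Summation gives $2\,\mathrm{Reg}_T\le1/\eta+\eta T/(1-\eta)$. With $\eta=1/(1+\sqrt T)$, this is $\mathrm{Reg}_T\le\sqrt T+\frac12$.

This update is admissible for every $\chi$. It remains to attain $O(\Lambda+L)$ when $\Lambda\le\sqrt T$. In particular, we may assume $\chi>1$.

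### D.2 A memory that follows a Newton iterate

Fix $\lambda>0$. Initialize $z_1=w_1=0$ and $H_0=\lambda I$. After round $t$, compute

$$g_t=e_tk_t,\qquad H_t=H_{t-1}+\tfrac19g_tg_t^\top,\qquad m_t=-H_t^{-1}g_t.$$

The gradient is evaluated at the actual state $w_t$.

If $\|z_t+m_t\|\le2$, set $z_{t+1}=z_t+m_t$. Otherwise, let $z_{t+1}$ be the projection of $z_t+m_t$ onto the unit ball in the norm $\|z\|_{H_t}=(z^\top H_tz)^{1/2}$. Call the latter case a *reset*, and let $N$ be the number of resets.

Update the memory by

$$w_{t+1}=\Pi_{\mathcal B}\Bigl(w_t+\Pi_{\mathcal C(-g_t)}(z_{t+1}-w_t)\Bigr), \tag{D.1}$$

where both projections are Euclidean and $\mathcal B$ is the ball of radius two.

The outer projection multiplies its argument by some $\alpha_t\in(0,1]$. By Lemma 1, Eq. D.1 therefore has the form $w_{t+1}=\alpha_tw_t-\eta_te_tP_tk_t$, with $\eta_t\ge0$ and $I\preceq P_t\preceq\chi I$. On every round,

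$$\|w_t\|\le2,\qquad \|z_t\|\le2,\qquad |e_t|\le3,\qquad \|g_t\|\le3.$$

### D.3 Regret analysis

**Separating the tracking error.** Fix $\|u\|\le1$. Define

$$X_t=g_t^\top(w_t-u),\qquad Y_t=g_t^\top(z_t-u),\qquad \delta_t=(X_t-Y_t)_+,\qquad f(x)=x-\frac{x^2}{18}.$$

Both $X_t$ and $Y_t$ lie in $[-9,9]$, where $0\le f'\le2$. Since $|e_t|\le3$,

$$\ell_t(w_t)-\ell_t(u)=X_t-\tfrac12\bigl(k_t^\top(w_t-u)\bigr)^2\le f(X_t)\le f(Y_t)+2\delta_t. \tag{D.2}$$

**The Newton iterate.** Expanding the square gives

$$2f(Y_t)=\|z_t-u\|_{H_{t-1}}^2-\|z_t+m_t-u\|_{H_t}^2+g_t^\top H_t^{-1}g_t.$$

On a reset, the projection moves the point by Euclidean distance at least one. Since $H_t\succeq\lambda I$, the Pythagorean inequality for projections gives

$$\|z_{t+1}-u\|_{H_t}^2\le\|z_t+m_t-u\|_{H_t}^2-\lambda.$$

The determinant lemma gives

$$\tfrac19g_t^\top H_t^{-1}g_t=1-\frac{\det H_{t-1}}{\det H_t}\le\log\frac{\det H_t}{\det H_{t-1}}.$$

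Sum over rounds and use $\operatorname{Tr}H_T\le d\lambda+T$ to obtain

$$\sum_tf(Y_t)\le\frac\lambda2+\frac{9d}2\log\left(1+\frac T{d\lambda}\right)-\frac{\lambda N}2. \tag{D.3}$$

**The length of the Newton steps.** By the Sherman–Morrison formula,

$$H_{t-1}^{-1}-H_t^{-1}=\frac{m_tm_t^\top}{9-g_t^\top H_t^{-1}g_t}\succeq\tfrac19m_tm_t^\top.$$

Taking traces and summing gives $\sum_t\|m_t\|^2\le9d/\lambda$. Hence

$$\sum_t\|m_t\|\le3\sqrt{dT/\lambda}. \tag{D.4}$$

**The tracking error.** Let $D_t=z_t-w_t$, so that $\delta_t=(-g_t^\top D_t)_+$. We claim

$$\|D_{t+1}\|\le\|D_t\|-\frac{\delta_t}{3K}+\cos\varphi\,\|m_t\|+3\cdot\mathbf 1\{t\text{ is a reset}\}. \tag{D.5}$$

If $g_t=0$, neither state moves and the claim is immediate.

Suppose $g_t\ne0$ and there is no reset. Projection onto $\mathcal B$ cannot increase the distance to $z_{t+1}\in\mathcal B$. Thus

$$\|D_{t+1}\|\le\operatorname{dist}(D_t+m_t,\mathcal C(-g_t)).$$

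Apply Lemma 2 with $a=-g_t/\|g_t\|$. Its hypothesis holds because $-g_t^\top m_t=g_t^\top H_t^{-1}g_t\ge0$. Since $(a^\top D_t)_+\ge\delta_t/3$, the claim follows.

On a reset, $\|D_{t+1}\|\le3$. Also $\delta_t/(3K)\le\|D_t\|$, because $K\ge1$. This proves Eq. D.5 in the remaining case.

Sum Eq. D.5, and use $D_1=0$, Eq. B.1, and Eq. D.4:

$$\sum_t\delta_t\le18\tau\sqrt{dT/\lambda}+9KN. \tag{D.6}$$

**Choosing the regularizer.** Equations D.2, D.3, and D.6 give

$$\mathrm{Reg}_T\le\frac\lambda2+\frac{9d}2\log\left(1+\frac T{d\lambda}\right)+36\tau\sqrt{\frac{dT}\lambda}+\left(18K-\frac\lambda2\right)N.$$

Take $\lambda=\Lambda+d+36K$. The last term is nonpositive, the third is at most $36\Lambda$, and the second is at most $9L/2$.

Finally, $\Lambda\le\sqrt T$ implies $\tau\le T^{1/4}\le dT$, and therefore $\tau\le\Lambda$. Equation B.1 now gives $\lambda=O(\Lambda+d)$. Thus $\mathrm{Reg}_T=O(\Lambda+L)$, which completes the proof of Theorem 1. □

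## E Scalar and Diagonal Updates: Proofs

### E.1 Proof of Proposition 1

For $j\ge1$, put $\gamma_j=\arcsin(j^{-1/2})$. Define angles by

$$\omega_1=0,\qquad \omega_j=\omega_{j-1}-\operatorname{sgn}(\omega_{j-1})\gamma_j\quad(j\ge2).$$

For $j\ge2$, we have $2\gamma_j\le\pi/2$ and $\sin(2\gamma_j)=2\sqrt{j-1}/j\ge(j-1)^{-1/2}$. Hence $\gamma_{j-1}\le2\gamma_j$, and induction gives $|\omega_j|\le\gamma_j$.

Let $Z_0=0$, $Z_j=\sqrt j\,(\sin\omega_j,\cos\omega_j)$, and $q_j=Z_j-Z_{j-1}$. We have

$$Z_j^\top Z_{j-1}=\sqrt{j(j-1)}\cos\gamma_j=j-1.$$

Therefore $\|q_j\|=1$ and $q_j\perp Z_{j-1}$.

Present these vectors in reverse order, with $k_t=q_{T-t+1}$ and $v_t=1$. For any coefficients $c_s$,

$$\sum_tw_t^\top k_t=\sum_sc_sk_s^\top\sum_{t>s}k_t=\sum_sc_sq_{T-s+1}^\top Z_{T-s}=0.$$

The memory's total loss is consequently at least $T/2$.

For $u=(0,1)$,

$$\sum_tu^\top k_t=\sqrt T\cos\omega_T\ge\sqrt{T-1}.$$

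Moreover, $(u^\top q_1)^2=1$. For $j\ge2$, orthogonality in the plane gives $(u^\top q_j)^2=\sin^2\omega_{j-1}$. This is zero for $j=2$ and at most $1/(j-1)$ thereafter. Thus $\sum_t(u^\top k_t)^2\le1+\log T$, and the comparator's loss is at most

$$T/2-\sqrt{T-1}+\tfrac12(1+\log T).$$

This proves the lower bound. Appendix D.1 proves the upper bound. □

### E.2 Proof of Proposition 2

Let $x_t,y_t$ be the first two coordinates of $w_t$. Set $\varepsilon^2=1/(2\chi T+1)$ and $a=\sqrt{1-\varepsilon^2}$, and play

$$k_t=(-a\operatorname{sgn}(x_t),\ \varepsilon,\ 0,\ldots,0),\qquad v_t=1.$$

Write $X=\sum_{t\le T}|x_t|$ and $\Delta_t=c_tP_tk_t$. The bounds on the two diagonal matrices imply

$$|\Delta_t^y|\le\frac{\chi\varepsilon}a|\Delta_t^x|\le\frac{\chi\varepsilon}a\bigl(|x_t|+|x_{t+1}|\bigr).$$

The gate cannot increase $|y_t|$, so $|y_t|\le2\chi\varepsilon X/a$ for every $t\le T$. Since $2\chi\varepsilon^2T=a^2$,

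$$\sum_tw_t^\top k_t\le-aX+\frac{2\chi\varepsilon^2T}aX=0.$$

The memory's loss is again at least $T/2$. The comparator $u=(0,1,0,\ldots,0)$ has loss $T(1-\varepsilon)^2/2$. Therefore

$$\mathrm{Reg}_T\ge\varepsilon T-\frac{\varepsilon^2T}2\ge\sqrt{\frac T{3\chi}}-\frac14.\qquad\square$$
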